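\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Undecidability of the limit of the nonnegativity preserving algorithm for multilinear systems with nonsingular $\mathcal M$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability of the limit of the nonnegativity preserving algorithm}
\institute{}
\maketitle

\begin{abstract}
A multilinear system with a nonsingular $\mathcal M$-tensor and a nonnegative right-hand side can have several nonnegative solutions. The nonnegativity preserving algorithm of Bai, He, Ling and Zhou always converges to one of them, and experiments suggest that it converges linearly and favours sparse solutions. We show that, in exact arithmetic, there is no computable rule for its limit and no computable bound on the number of iterations needed to approach that limit. For every order $m\ge3$, all rational line search parameters and every dimension above an absolute constant, we construct a single system on which the algorithm simulates a universal counter machine. The system has exactly two nonnegative solutions, one positive and one with a bounded number of nonzero entries. Deciding which of them is reached from a rational starting point is equivalent to the halting problem, and the starting points in a unit cube that lead to the sparse solution form a set of noncomputable volume. One zero entry in the right-hand side is enough.
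\keywords{Multilinear systems \and Nonsingular $\mathcal M$-tensor \and Sparse solution \and Newton-type method \and Undecidability}
\end{abstract}

\section{Introduction}\label{s1}

Write $\mathbb T_{m,n}$ for the set of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m\ge3$ and dimension $n$, and put $[n]=\{1,\dots,n\}$. For $x\in\mathbb R^n$, the vector $\mathcal Ax^{m-1}$ has the entries
\[
(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n].
\]

\begin{definition}[\cite{DQW13}]
A tensor whose off-diagonal entries are nonpositive is a $\mathcal Z$-tensor. It is a nonsingular $\mathcal M$-tensor if it equals $s\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B\ge0$, and $s$ exceeds the spectral radius of $\mathcal B$.
\end{definition}

We consider the multilinear system
\begin{equation}\label{mle}
F(x):=\mathcal Ax^{m-1}-b=0
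\end{equation}
with a nonsingular $\mathcal M$-tensor $\mathcal A$ and $b\ge0$. For $b>0$ there is exactly one nonnegative solution, and splitting, homotopy and Newton methods are available to compute it \cite{DW16,Han17,HLQZ18}. If $b$ has zero entries, there may be many. Among them are a least one, which is the sparsest \cite{LQX17}, and a greatest one. Guo \cite{Guo22} showed that suitably started splitting iterations converge to these two. Further methods for $b\ge0$ are given in \cite{LGW18,LXG21}.

The nonnegativity preserving algorithm (NPA) of Bai, He, Ling and Zhou \cite{BHLZ} was designed for this case. Each iteration reduces the coordinate with the largest residual and applies a damped Newton step to the other coordinates with positive residual. The iterates decrease to a nonnegative solution. A distinctive feature of NPA is that the first trial value for the selected coordinate is zero. The following third order version of an example from \cite{GLQX15} shows the effect.

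\begin{example}\label{ex1}
The system $x_1^2=1$, $x_2^2-x_1x_2=0$ has the nonnegative solutions $(1,1)^\top$ and $(1,0)^\top$. From $(1,1+t)^\top$, NPA moves to $(1,0)^\top$ in one iteration, however small $t>0$ is.
\end{example}

On the basis of experiments, NPA is recommended in \cite{BHLZ} for finding sparse solutions and is conjectured to converge linearly. The convergence theorem of \cite{BHLZ}, however, neither identifies the limit nor bounds the error, and Guo \cite{Guo22} notes that the limit is not guaranteed to be the least solution. Two questions arise. Can one tell from the data which solution NPA will find? Can one bound, in terms of the data, the number of iterations it needs to get close to that solution?

We answer both questions in the negative, for NPA run in exact arithmetic. For every $m\ge3$, all rational line search parameters and every $n$ larger than an absolute constant $n_0$, we construct one rational system with exactly two nonnegative solutions, having $n$ and $n_0$ nonzero entries. Deciding whether a rational starting point leads to the sparse solution is equivalent to the halting problem. The iterates may approach the positive solution at a linear rate for longer than any computable bound and then leave it. The construction works on open sets of starting points, and as a result the basin of the sparse solution has noncomputable volume in $[1,2]^n$ (Theorem~\ref{main}). If the system is the input, undecidability persists for the starting points used in \cite{BHLZ}, with ties broken by the smallest index (Theorem~\ref{start}). These results are sharp in several respects. Vanishing of an entry of the limit is never harder to decide than the halting problem. Moreover, one zero entry in $b$ and two solutions suffice, while a computable iteration bound exists whenever the nonnegative solution is unique (Theorem~\ref{upper}).

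The closest earlier results that we know concern other iterations. Gra\c{c}a and Zhong \cite{GZ15,GZ23} constructed analytic maps with a noncomputable basin of attraction, by simulating a Turing machine on open sets of initial points. We use the same general strategy. Convergence of the classical Newton method can be undecidable in the real number model \cite{BCSS98}, and polynomial space computations have been embedded in the simplex method \cite{FS15} and in online gradient descent \cite{CRW19}. In our setting the iteration is prescribed, the coefficients have prescribed signs, and every orbit is monotone and convergent. An unbounded computation therefore has to take place in a shrinking neighbourhood of a solution. We store the counters in ratios of residuals and let the line search of the Newton step test them for zero.

Section~\ref{s2} recalls the algorithm and the facts that we need. Section~\ref{s3} constructs the system and analyses NPA on it. Section~\ref{s4} derives the undecidability results and their counterpart, and Section~\ref{s5} concludes.

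We write $\one$ for the vector of ones, $e_i$ for the unit vectors, $\Id$ for the identity matrix, $\|\cdot\|$ for the maximum norm and $\supp x=\{i:x_i\ne0\}$. Vector inequalities are entrywise, $x_I$ and $A_{II}$ are subvectors and principal submatrices, and $\mathbb N=\{0,1,\dots\}$. A point $x$ is \emph{feasible} if $x\ge0$ and $F(x)\ge0$. Throughout, $\nu:=m-1\ge2$.

\section{Preliminaries}\label{s2}

We begin with a standard criterion.

\begin{theorem}[\cite{DQW13}]\label{crit}
A $\mathcal Z$-tensor $\mathcal A$ is a nonsingular $\mathcal M$-tensor if and only if $\mathcal Au^{\nu}>0$ for some $u>0$.
\end{theorem}

Algorithm~\ref{npa} restates the method of \cite{BHLZ}. We call $j$ the \emph{pivot}. Ties are left unspecified in \cite{BHLZ}, and we break them by the smallest index. No tie occurs in the simulation of Section~\ref{s3}. If the algorithm stops, we continue its sequence as a constant.

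\begin{algorithm}[!htbp]
\caption{(NPA \cite{BHLZ}).}\label{npa}
\begin{algorithmic}[1]
\STATE Input: a feasible $x^0$ and $\delta_1,\delta_2\in(0,1)$.
\FOR{$k=0,1,\dots$, as long as $F(x^k)\ne0$}
\STATE Take $j$ maximizing $F_j(x^k)$, and put $I=\{i\ne j:F_i(x^k)>0\}$.
\STATE Find the least $p\in\mathbb N$ with $F_j(x^k-\delta_1^px^k_je_j)\ge0$.
\STATE Put $d_I=-([F'(x^k)]_{II})^{-1}F_I(x^k)$, and $d_i=0$ for $i\notin I$.
\STATE Find the least $q\in\mathbb N$ with $F_I(x^k+\delta_2^qd)\ge0$.
\STATE Put $x^{k+1}=x^k+\delta_2^qd-\delta_1^px^k_je_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Section 3]{BHLZ}}]\label{conv}
Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor and $b\ge0$. Then NPA is well defined, $d_I<0$ at each iteration, and the iterates are feasible and decrease to a nonnegative solution $x^*$ of \eqref{mle}.
\end{theorem}

The next lemma shows that NPA can pass below a solution only by setting a coordinate to zero. For $x>0$ with $\mathcal Ax^\nu>0$ it is contained in \cite[Theorem 5 and Remark 1]{Guo22}.

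\begin{lemma}\label{comp}
Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor and $b\ge0$. If $x$ is feasible and $y$ is a nonnegative solution with $\supp y\subseteq\supp x$, then $y\le x$.
\end{lemma}
\begin{proof}
Otherwise the least $t$ with $y\le tx$ exceeds $1$, and $J=\{i:y_i=tx_i>0\}$ is nonempty. Since $\mathcal A$ is a $\mathcal Z$-tensor,
\[
b_i=(\mathcal Ay^\nu)_i\ge(\mathcal A(tx)^\nu)_i\ge t^\nu b_i,\qquad i\in J.
\]
Hence $b_i=0$, and each monomial of row $i\in J$ has the same value at $y$ and at $tx$. If that value is nonzero, all indices of the monomial lie in $J$. The vector $y'$ that equals $y$ on $J$ and vanishes elsewhere therefore satisfies $(\mathcal A(y')^\nu)_i=0$ for $i\in J$. Take $u$ as in Theorem~\ref{crit}, scaled so that $y'\le u$ with equality at some $i\in J$. Then $0=(\mathcal A(y')^\nu)_i\ge(\mathcal Au^\nu)_i>0$, a contradiction.
\qed\end{proof}

A set is \emph{$\Sigma_1$-complete} if it is recursively enumerable and the halting problem is many-one reducible to it. A real number is \emph{computable} if some algorithm approximates it to every prescribed accuracy. We use Tarski's theorem \cite{Tar51} that the first order theory of the ordered field $\mathbb R$ admits effective quantifier elimination and is decidable.

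We shall simulate the following model, a cyclic variant of the vector form of Conway's FRACTRAN \cite{Con87}.

\begin{definition}
A \emph{cyclic program} is a list $\Delta^0,\dots,\Delta^{L-1}\in\{-1,0,1\}^r$ with $L\ge2$, extended by $\Delta^{s+L}=\Delta^s$. On input $N^0\in\mathbb N^r$ it performs rounds $s=0,1,\dots$. If $N^s+\Delta^s\ge0$, round $s$ \emph{succeeds} and $N^{s+1}=N^s+\Delta^s$. Otherwise it \emph{fails} and $N^{s+1}=N^s$. The program \emph{halts} at the first failing round whose number is divisible by $L$.
\end{definition}

\begin{lemma}\label{univ}
There is a cyclic program whose set of halting inputs is $\Sigma_1$-complete.
\end{lemma}
\begin{proof}
By Minsky's theorem \cite{Min67}, some counter machine halts on a $\Sigma_1$-complete set of initial register contents. Each of its nonhalting states $Q$ either increments a register $a$ and goes to a state $Q'$, or tests $a$. A test decrements $a$ and goes to $Q'$ if $a$ is positive, and goes to $Q''$ otherwise. By alternating between two copies of the nonhalting states, we may assume $Q',Q''\ne Q$.

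Take one counter for each register, one flag for each nonhalting state, and a counter ``run''. Let $u_Q$ be the unit vector of the flag of $Q$, and put $u_Q=-e_{\rm run}$ for the halting state. The list begins with $-e_{\rm run}$, $e_{\rm run}$. For an incrementing state, append $u_{Q'}-u_Q+e_a$. For a testing state, append $u_{Q'}-u_Q-e_a$ and immediately after it $u_{Q''}-u_Q$. Initially ``run'' and the flag of the initial state equal $1$, and the other flags are $0$.

A vector belonging to $Q$ succeeds only if the flag of $Q$ is set, and then it performs one step of the machine. Indeed, the second vector of a test is reached with the flag set only if the register is zero. Until the machine halts, each pass through the list performs at least one step. Finally, $\Delta^0$ fails for the first time at the start of the pass after the one in which the machine halts.
\qed\end{proof}

\section{Construction and Convergence Analysis}\label{s3}

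Fix $m\ge3$, rational $\delta_1,\delta_2\in(0,1)$, a cyclic program, and $n>n_0:=2L+2r+3$. We name the $n$ indices
\[
o;\qquad c_k\ \ (k\in\mathbb Z/2L\mathbb Z);\qquad v_0,\dots,v_r;\qquad y_0,\dots,y_r;\qquad z=z_1,\ z_2,\dots,z_{n-n_0}.
\]
Their roles are as follows. The variable $x_o$ makes the equations homogeneous. The indices $c_k$ form a clock, in which $c_k$ is the pivot of iteration $k$. Each pivot step creates prescribed residuals in the rows $v_a$. These determine the factors by which a full Newton step reduces the residuals of the $y_a$, whose ratios hold the counters. The line search rejects the full step when a counter would become negative. If this happens at the instruction $\Delta^0$, then $z$ becomes the pivot and drops to zero as in Example~\ref{ex1}.

Put
\[
\omega=\frac{1-\delta_2}{\delta_1},\qquad \zeta=\frac2{2+\omega},\qquad \varepsilon=\frac1{50L(1+\omega)},\qquad \eta=\min\{1-\delta_1,\tfrac16\}^\nu .
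\]
Let $\sigma(-1)=8$, $\sigma(0)=10$, $\sigma(1)=15$, and set $\Delta^s_0=0$. Define vectors $f^k\in\mathbb R^n$, of period $2L$ in $k\in\mathbb Z$, by
\begin{equation}\label{feed}
f^{2s}_{v_a}=\varepsilon\sigma(\Delta^s_a),\qquad f^{2s+1}_{v_a}=\varepsilon\omega\bigl(25-\sigma(\Delta^s_a)\bigr)\qquad(0\le a\le r),
\end{equation}
and $f^k_z=\frac12$ for $k\equiv0,1\pmod{2L}$. All other entries are zero. Note that
\begin{equation}\label{small}
\sum_{k=0}^{2L-1}f^k_{v_a}<\tfrac12,\qquad f^{2s+1}_{v_a}+\omega f^{2s}_{v_a}=25\varepsilon\omega<\tfrac12 .
\end{equation}
Next, define the affine functions
\begin{align*}
\ell_o&=1,\qquad \ell_{c_k}=\delta_1x_{c_{k-1}}+(1-\delta_1)x_o,\\
\ell_i&=x_o+\delta_1\sum_{k=0}^{2L-1}f^k_i\,(x_{c_{k-1}}-x_o)\qquad(i=v_0,\dots,v_r,z),\\
\ell_{y_a}&=\tfrac13(x_{v_a}+x_{v_0}+x_o)\quad(0\le a\le r),\qquad \ell_{z_l}=x_z\quad(l\ge2).
\end{align*}
They have nonnegative coefficients and equal $1$ at $\one$. We call $g_i(x)=x_i-\ell_i(x)$ the \emph{gap} of $i$. With $W=(\partial\ell_i/\partial x_l)\ge0$ we have
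\begin{equation}\label{W}
g(x)=(\Id-W)(x-\one),\qquad We_{c_k}=\delta_1(e_{c_{k+1}}+f^{k+1}).
\end{equation}
In the order of the indices listed above, $W$ is block triangular, and its only nonzero diagonal block is $\delta_1$ times a cyclic permutation. So $\Id-W$ and its principal submatrices are invertible, and $(\Id-W)^{-1}\ge\Id$. In particular,
\begin{equation}\label{above}
g(x)\ge0\quad\Longrightarrow\quad x\ge\one+g(x).
\end{equation}

Let $G_i=K_ig_i$, where
\[
K_z=2\zeta\nu x_z^{\nu-1},\qquad K_i=\sum_{l=0}^{\nu-1}x_i^l\ell_i^{\nu-1-l}\quad(i\ne z).
\]
Thus $G_i=x_i^\nu-\ell_i^\nu$ for $i\ne z$. Our system is
\begin{equation}\label{sys}
F_i=\begin{cases}
G_i,& i=o\text{ or }i=z_l,\\
G_i+\eta G_o,& i=c_k,\ i=v_a\text{ or }i=y_0,\\
G_i-2^{-\nu}G_{y_0}+\eta G_o,& i=y_1,\dots,y_r.
\end{cases}
\end{equation}
Let $x^\flat$ be the vector with entries $0$ at the indices $z_l$ and $1$ elsewhere.

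\begin{lemma}\label{system}
The map \eqref{sys} has the form $F(x)=\mathcal Ax^{m-1}-b$, where $\mathcal A$ is a rational nonsingular $\mathcal M$-tensor and $b\ge0$ is rational with $\supp b=\supp x^\flat$. Its nonnegative zeros are $\one$ and $x^\flat$.
\end{lemma}
\begin{proof}
Take $b_o=1$, $b_{z_l}=0$, and $b_i=\eta$ otherwise. Then $F_i+b_i$ is a form of degree $\nu$. We claim that its only positive coefficient is that of $x_i^\nu$. This is clear in the first case of \eqref{sys}. In the second, the coefficient of $x_o$ in $\ell_i$ is at least $\eta^{1/\nu}$. In the third, $\ell_{y_a}=\frac12\ell_{y_0}+\frac13x_{v_a}+\frac16x_o$, so $\ell_{y_a}^\nu-2^{-\nu}\ell_{y_0}^\nu-\eta x_o^\nu$ has nonnegative coefficients. Hence $\mathcal A$ can be taken to be a rational $\mathcal Z$-tensor.

If $u_o=1$ and $u_{c_k}=2$ for all $k$, the rows $o$ and $c_k$ of $\mathcal Au^\nu$ are positive. Each further row involves only its own variable and earlier ones. Choosing the remaining $u_i$ successively large gives $\mathcal Au^\nu>0$, and Theorem~\ref{crit} applies.

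Finally, $F=0$ is equivalent to $G=0$. For $x\ge0$ this forces $g_i=0$ for $i\ne z$. So the first $n_0$ entries equal $1$, all $x_{z_l}$ are equal, and $x_z^{\nu-1}(x_z-1)=0$.
\qed\end{proof}

Let $p_0$ be a large multiple of $4$ and put $\tau_k=\delta_1^{p_0+k}$. All constants in $O(\cdot)$ below, and the required size of $p_0$, depend only on $m,n,\delta_1,\delta_2$ and the program. They do not depend on $k$ or on the input of the program, and the constants do not depend on $p_0$.

We first describe the Newton direction near $\one$.

\begin{lemma}\label{newton}
Let $0<\tau\le\tau_0$. Suppose that $g(x)>0$, $\|g(x)\|\le2\tau$, $F(x)>0$, and the pivot $j$ at $x$ is a clock index. Define $h$ by $h_j=0$ and $h_i=g_i(x)+(Wh)_i$ for $i\ne j$. Then $d=-h+O(\tau^2)$, and there are numbers $0<\theta_i=O(\tau)$ such that
\begin{equation}\label{mult}
g_i(x+\lambda d)=(1-\lambda+\lambda\theta_i)\,g_i(x)\qquad(i\ne j,\ \lambda\in\mathbb R).
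\end{equation}
Moreover,
\begin{equation}\label{theta}
\theta_o=O(g_o),\qquad \theta_{y_a}=\tfrac{\nu-1}3(h_{v_a}+h_{v_0})+O(\tau^2+g_o+g_{y_a})\quad(0\le a\le r).
\end{equation}
\end{lemma}
\begin{proof}
Here $I=[n]\setminus\{j\}$ contains $o$ and $y_0$. So $F_I$ is a constant invertible matrix times $G_I$, and the Newton equations are equivalent to $G_i'(x)d=-G_i(x)$ for $i\in I$. By the product rule they read
\[
((\Id-W)d)_i=-(1-\theta_i)g_i(x),\qquad \theta_i:=-K_i'(x)d/K_i(x).
\]
This is \eqref{mult}. By \eqref{W} and \eqref{above}, $\one\le x=\one+O(\tau)$. The matrix $[G'(\one)]_{II}$ is a positive diagonal matrix times $(\Id-W)_{II}$, hence invertible. Therefore $d=O(\tau)$ and $\theta_i=O(\tau)$, and the displayed equations give $d=-h+O(\tau^2)$. The polynomial $K_i$ has nonnegative coefficients and contains $x_i^{\nu-1}$, while $d\le0$ and $d_i<0$. Thus $\theta_i>0$.

Since $d_o=-(1-\theta_o)g_o$ and $K_o$ depends only on $x_o$, we get $\theta_o=O(g_o)$. For $i=y_a$, regard $K_i$ as a function of $(x_i,\ell_i)$. At $(1,1)$ it has the value $\nu$, and both partial derivatives equal $\nu(\nu-1)/2$. Hence $\theta_i=\frac{\nu-1}2(h_i+(Wh)_i)+O(\tau^2)$. Inserting $h_i=g_i+(Wh)_i$ and $(Wh)_i=\frac13(h_{v_a}+h_{v_0}+g_o)$ proves \eqref{theta}.
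\qed\end{proof}

The counters will be read from the ratios
\[
R_a(x)=2^\nu g_{y_a}(x)/g_{y_0}(x),\qquad 1\le a\le r.
\]
Suppose that $u=\one+O(\tau_0)$, $g(u)>0$ and $g_o(u)\le\tau_0g_{y_0}(u)$. Then $G(u)>0$, so $F_i(u)>0$ for $i\notin\{y_1,\dots,y_r\}$. In the remaining rows,
\[
2^\nu F_{y_a}(u)/G_{y_0}(u)=R_a(u)(1+O(\tau_0))-1+O(\tau_0).
\]
For such $u$ we therefore have
\begin{equation}\label{sign}
\min_aR_a(u)\ge1.005\ \Longrightarrow\ F(u)>0,\qquad R_a(u)\le0.995\ \Longrightarrow\ F_{y_a}(u)<0 .
\end{equation}

In the next definition, $w$ records whether the preceding Newton step was full ($w=0$) or damped ($w=\omega$).

\begin{definition}
For $k\in\mathbb N$, $w\in\{0,\omega\}$ and $\alpha>0$, let
\[
\gamma(k,w,\alpha)=e_{c_k}+(1-\delta_1w)\alpha e_{c_{k-1}}+w\alpha e_{c_{k-2}}+f^k+wf^{k-1}.
\]
A point $x$ is \emph{in state $(k,w,\alpha)$} if $g(x)>0$ and
\begin{description}
\item[\rm(S1)] $\|g(x)-\tau_k\gamma(k,w,\alpha)\|$ is at most $\tau_k^{7/4}$ if $w=0$, and at most $\tau_k^{3/2}$ if $w=\omega$;
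\item[\rm(S2)] $g_{c_k}(x)\ge\tau_kx_{c_k}$;
\item[\rm(S3)] $g_o(x)\le\tau_0g_{y_0}(x)$.
\end{description}
It is \emph{admissible} if, in addition, $\alpha\in[\delta_1/4,\delta_1/2]$, $\min_aR_a(x)\ge1.01$, and $w=0$ whenever $k$ is even.
\end{definition}

Since $2L\ge4$, the indices $c_{k-2},\dots,c_{k+1}$ are distinct. In the next two lemmas we write $x=x^k$, $\tau=\tau_k$ and $\gamma=\gamma(k,w,\alpha)$.

\begin{lemma}\label{pivot}
Let $x^k$ be admissible in state $(k,w,\alpha)$. Then $F(x^k)>0$, and the following hold.
\begin{description}
\item[\rm(i)] If $w=\omega$ and $k\equiv1\pmod{2L}$, the pivot is $z$ and $x^{k+1}_z=0$.
\item[\rm(ii)] Otherwise the pivot is $c_k$ and $\delta_1^p=\tau_k$.
\end{description}
\end{lemma}
\begin{proof}
Positivity follows from \eqref{sign}. As $\gamma_o=\gamma_{y_0}=0$, condition (S1) gives
\[
F_i(x)=\nu\tau\gamma_i+O(\tau^{3/2})\quad(i\ne z),\qquad F_z(x)=\nu\tau\cdot2\zeta\gamma_z+O(\tau^{3/2}).
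\]
We have $\gamma_{c_k}=1$. By \eqref{small} and $\alpha\le\delta_1/2$, we have $\gamma_i\le\frac12$ for $i\notin\{c_k,z\}$. In case (i), $2\zeta\gamma_z=\zeta(1+\omega)>1$, so the pivot is $z$. Since $F_z$ vanishes when $x_z=0$, the trial $p=0$ is accepted.

In case (ii), $2\zeta\gamma_z\in\{0,\zeta\}$ and $\zeta<1$, so the pivot is $j=c_k$. The function
\[
t\mapsto F_j(x-tx_je_j)=(1-t)^\nu x_j^\nu-\ell_j(x)^\nu+\eta G_o(x)
\]
decreases on $[0,1]$. It is nonnegative at $t=\tau$ by (S2). At $t=\tau/\delta_1$ it equals $\nu\tau(1-1/\delta_1)+O(\tau^{3/2})<0$.
\qed\end{proof}

Put $\mu_a=(\gamma_{v_a}+\gamma_{v_0})/(2\gamma_{v_0})$. By \eqref{feed} and \eqref{small}, its values are as follows:
\begin{equation}\label{table}
\begin{array}{lccc}
\toprule
&\ \Delta^s_a=-1\ &\ \Delta^s_a=0\ &\ \Delta^s_a=1\ \\
\midrule
k=2s,\ w=0&9/10&1&5/4\\
k=2s+1,\ w=0&16/15&1&5/6\\
k=2s+1,\ w=\omega&1&1&1\\
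\bottomrule
\end{array}
\end{equation}
The product of the first two rows is $\beta^{\Delta^s_a}$, where $\beta:=25/24$.

\begin{lemma}\label{step}
In case {\rm(ii)} of Lemma~\ref{pivot}, the following hold.
\begin{description}
\item[\rm(i)] If $\mu_aR_a(x^k)\ge1.01$ for all $a$, then $q=0$, and $x^{k+1}$ is in state $(k+1,0,\alpha')$ with $\alpha'=\alpha+O(\tau_k^{1/2})$. Moreover, $R_a(x^{k+1})=\mu_aR_a(x^k)(1+O(\tau_k^{1/2}))$ for all $a$.
\item[\rm(ii)] If $w=0$ and $\mu_aR_a(x^k)\le0.99$ for some $a$, then $q=1$, and $x^{k+1}$ is in state $(k+1,\omega,\alpha)$. Moreover, $R_a(x^{k+1})=R_a(x^k)(1+O(\tau_k))$ for all $a$.
\end{description}
\end{lemma}
\begin{proof}
Let $j=c_k$, and let $E$ be the tolerance in (S1), so that $\tau^2\le E\le\tau^{3/2}$. Lemma~\ref{newton} applies, because $\|\gamma\|=1$. Solving for $h$ in the order $o,c_{k+1},\dots,c_{k-1},v_a$ gives
\[
h_{c_{k-2}}=w\alpha\tau+O(E),\quad h_{c_{k-1}}=\alpha\tau+O(E),\quad h_{v_a}=(1+\delta_1\alpha)\gamma_{v_a}\tau+O(E).
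\]
The entries of $h$ at $o$ and at the other clock indices are $O(E)$. The numbers $\gamma_{v_a}$ are bounded below by a positive constant. So \eqref{theta} yields $\theta_o\le\theta_{y_0}$ and $\theta_{y_a}/\theta_{y_0}=\mu_a(1+O(\tau^{1/2}))$.

\emph{The line search.} Let $u=x+\lambda d$ with $0<\lambda\le1$. By \eqref{mult} and $g_j(u)=g_j(x)-\lambda(Wd)_j\ge g_j(x)$, we have $g(u)>0$. Since $\theta_o\le\theta_{y_0}$, the point $u$ satisfies (S3), so \eqref{sign} applies to it. By \eqref{mult} again,
\[
R_a(x+d)=\mu_aR_a(x)(1+O(\tau^{1/2})),\qquad R_a(x+\delta_2d)=R_a(x)(1+O(\tau)).
\]
Hence the accepted step is $\lambda=1$ in case (i) and $\lambda=\delta_2$ in case (ii).

\emph{The new gaps.} We have $x^{k+1}=x+\lambda d-\tau x_je_j$. By \eqref{W} and \eqref{mult},
\begin{align}
g_i(x^{k+1})&=(1-\lambda+\lambda\theta_i)g_i(x)+\tau_{k+1}x_j\,(e_{c_{k+1}}+f^{k+1})_i\qquad(i\ne j),\label{new1}\\
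g_j(x^{k+1})&=g_j(x)-\tau x_j-\lambda(Wd)_j=\lambda\alpha\tau_{k+1}+O(E).\label{new2}
\end{align}
All these gaps are positive. The last term of \eqref{new1} vanishes for $i=o$ and $i=y_a$. This proves (S3) and the assertions on $R_a$.

In case (i), define $\alpha'=g_j(x^{k+1})/\tau_{k+1}$. Then $\alpha'=\alpha+O(\tau^{1/2})$ and
\[
g(x^{k+1})=\tau_{k+1}\gamma(k+1,0,\alpha')+O(\tau^2).
\]
In case (ii), we use $(1-\delta_2)\tau=\omega\tau_{k+1}$, $\delta_2=1-\delta_1\omega$ and $E=\tau^{7/4}$ to obtain
\[
g(x^{k+1})=\tau_{k+1}\gamma(k+1,\omega,\alpha)+O(\tau^{7/4}).
\]
For large $p_0$, these errors are at most $\tau_{k+1}^{7/4}$ and $\tau_{k+1}^{3/2}$, respectively. This is (S1).

Finally, $x_j\ge1+\tau$ by \eqref{above} and (S2). Hence
\[
x_j-x_{c_{k+1}}=(1-\delta_1)(x_j-x_o)-g_{c_{k+1}}(x)\ge(1-\delta_1)\tau-2E>0.
\]
Now \eqref{new1} gives $g_{c_{k+1}}(x^{k+1})\ge\tau_{k+1}x_j\ge\tau_{k+1}x^{k+1}_{c_{k+1}}$, which is (S2).
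\qed\end{proof}

For $N\in\mathbb N^r$, let $U(N)$ be the set of points in state $(0,0,\delta_1/3)$ that satisfy (S1)--(S3) strictly, together with
\[
1.085<\beta^{-N_a}R_a(x)<1.095,\qquad 1\le a\le r.
\]
These conditions are strict linear inequalities with rational coefficients computable from $N$. So $U(N)$ is an open convex polytope. It lies in $[1,2]^n$, and $F>0$ on it by \eqref{sign}.

The set $U(N)$ contains a rational point $x(N)$ computable from $N$. Indeed, by \eqref{W} the gaps can be prescribed freely. Take a sufficiently small rational $g_{y_0}>0$, and set $g_{y_a}=1.09\cdot2^{-\nu}\beta^{N_a}g_{y_0}$ for $a\ge1$ and $g_o=\frac12\tau_0g_{y_0}$. For all other $i$, set $g_i=\tau_0\gamma_i(0,0,\delta_1/3)+\frac12\tau_0^{7/4}$. Then (S2) holds strictly because $x_{c_0}=1+O(\tau_0)$.

\begin{theorem}\label{sim}
Apply NPA to \eqref{sys} with $x^0\in U(N)$, and consider the inequalities
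\begin{equation}\label{near}
\one\le x^k\le(1+\delta_1^k)\one,\qquad \|F(x^k)\|\le\delta_1^k .
\end{equation}
If the program does not halt on $N$, then \eqref{near} holds for all $k$, and $x^*=\one$. If it halts at round $s$, then \eqref{near} holds for $k\le2s+1$, $x_z^{2s+2}=0$, and $x^*=x^\flat$.
\end{theorem}
\begin{proof}
Let $N^s$ be the run of the program with $N^0=N$. Put $w_{2s}=0$ and $\bar R^{2s}_a=\beta^{N^s_a}$. If round $s$ succeeds, put $w_{2s+1}=0$ and $\bar R^{2s+1}_a=\mu_a\beta^{N^s_a}$, with $\mu_a$ from the first row of \eqref{table}. If it fails, put $w_{2s+1}=\omega$ and $\bar R^{2s+1}_a=\beta^{N^s_a}$. A successful decrement has $N^s_a\ge1$, so always $\bar R^k_a\ge\frac9{10}\beta=\frac{15}{16}$.

We claim that $x^k$ is in a state $(k,w_k,\alpha_k)$ with
\begin{equation}\label{inv}
\alpha_k\in[\delta_1/4,\delta_1/2],\qquad \rho^k_a:=R_a(x^k)/\bar R^k_a\in[1.08,1.10].
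\end{equation}
The claim is made for all $k$ if the program does not halt, and for $k\le2s+1$ if it halts at round $s$. It holds for $k=0$. Since $1.08\cdot\frac{15}{16}>1.01$, it implies that $x^k$ is admissible. For the induction step there are three cases.

If $k=2s$ and round $s$ succeeds, then $\mu_aR_a(x^k)=\rho^k_a\bar R^{k+1}_a>1.01$ for all $a$, and Lemma~\ref{step}(i) applies.

If $k=2s$ and round $s$ fails, then $N^s_a=0$ and $\Delta^s_a=-1$ for some $a$. For this $a$ we have $\mu_aR_a(x^k)\le\frac9{10}\cdot1.10=0.99$, and Lemma~\ref{step}(ii) applies.

If $k=2s+1$ and the program does not halt at round $s$, then \eqref{table} gives $\mu_a\bar R^k_a=\beta^{N^{s+1}_a}=\bar R^{k+1}_a$, whether the round succeeded or failed. So Lemma~\ref{step}(i) applies.

In each case $x^{k+1}$ is in a state $(k+1,w_{k+1},\alpha_{k+1})$, and $\alpha_k$ and $\rho^k_a$ change by $O(\tau_k^{1/2})$. Their total change since $k=0$ is therefore $O(\tau_0^{1/2})$, uniformly in $k$ and $N$. As $\alpha_0=\delta_1/3$ and $\rho^0_a\in(1.085,1.095)$, a large $p_0$ ensures \eqref{inv} at $k+1$. This proves the claim.

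By (S1) and \eqref{above}, these iterates satisfy $0\le x^k-\one=O(\tau_k)$, which gives \eqref{near} for large $p_0$. If the program halts at round $s$, then $w_{2s+1}=\omega$ and $2s+1\equiv1\pmod{2L}$. Lemma~\ref{pivot}(i) gives $x^{2s+2}_z=0$. By Theorem~\ref{conv} and Lemma~\ref{system}, $x^*=x^\flat$.
\qed\end{proof}

\section{Undecidability Results}\label{s4}

For rational data the iterates of NPA are rational and can be computed exactly. We first record what can be determined for every system.

\begin{theorem}\label{upper}
Consider NPA with a nonsingular $\mathcal M$-tensor $\mathcal A$, $b\ge0$, a feasible $x^0$, and rational data $(\mathcal A,b,x^0,\delta_1,\delta_2)$.
\begin{description}
\item[\rm(i)] There is an algorithm that, given the data and $i$, terminates if and only if $x^*_i=0$.
\item[\rm(ii)] If \eqref{mle} has only one nonnegative solution, in particular if $b>0$, then from the data and a rational $t>0$ one can compute $T$ such that $\|x^k-x^*\|\le t$ for all $k\ge T$.
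\end{description}
\end{theorem}
\begin{proof}
(i) For $k=0,1,\dots$, test by Tarski's theorem whether every nonnegative solution $y$ with $\supp y\subseteq\supp x^k$ has $y_i=0$, and stop if so. As $x^*$ is such a solution, stopping implies $x_i^*=0$. Conversely, $\supp x^k$ is eventually constant. From then on, Lemma~\ref{comp} shows that every such $y$ lies below all iterates, so $y\le x^*$. The test therefore succeeds if $x^*_i=0$.

(ii) The solution is defined by a first order formula, so $\|x^k-x^*\|\le t$ is decidable. Let $T$ be the first $k$ for which it holds, and use monotonicity.
\qed\end{proof}

Our main result shows that (i) cannot be improved to a decision procedure, and that (ii) fails as soon as there are two solutions.

\begin{theorem}\label{main}
There is an absolute constant $n_0$ with the following property. Let $m\ge3$, $n>n_0$, and let $\delta_1,\delta_2\in(0,1)$ be rational. Then there are a rational nonsingular $\mathcal M$-tensor $\mathcal A\in\mathbb T_{m,n}$ and a rational $b\ge0$ with exactly $n_0$ positive entries such that the only nonnegative solutions of \eqref{mle} are $\one$ and the indicator vector $x^\flat$ of $\supp b$, and the set
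\[
S=\{x^0\in[1,2]^n:\ x^0\text{ is feasible and NPA converges from }x^0\text{ to }x^\flat\}
\]
has the following properties.
\begin{description}
\item[\rm(i)] $S\cap\mathbb Q^n$ is $\Sigma_1$-complete, and hence undecidable.
\item[\rm(ii)] For every computable $T:\mathbb Q^n\to\mathbb N$ there is $x^0\in S\cap\mathbb Q^n$ such that \eqref{near} holds for all $k\le T(x^0)$. In particular, $\|x^k-x^*\|\ge1$ for all these $k$.
\item[\rm(iii)] The Lebesgue measure of $S$ is not a computable number.
\end{description}
\end{theorem}
\begin{proof}
Apply Section~\ref{s3} to the program of Lemma~\ref{univ}. Then $n_0=2L+2r+3$ is an absolute constant, and Lemma~\ref{system} describes $\mathcal A$, $b$ and the solutions.

(i) The set is recursively enumerable by Theorem~\ref{upper}(i) with $i=z$. By Theorem~\ref{sim}, $x(N)\in S$ if and only if the program halts on $N$.

(ii) Suppose that some computable $T$ has no such starting point. Given $N$, run $T(x(N))$ iterations from $x(N)$. If the program halts on $N$, then \eqref{near} fails for some $k\le T(x(N))$ by assumption. If it does not halt, \eqref{near} never fails. This decides the halting set, which is impossible. The last assertion follows from $x^k_z\ge1$ and $x^*_z=0$.

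(iii) By Lemma~\ref{comp}, a feasible $x^0\in[1,2]^n$ belongs to $S$ if and only if some iterate has a zero entry. Let $S_k$ consist of those $x^0$ for which this happens within $k$ iterations, all exponents $p,q$ used until then being at most $k$. The sets $S_k$ increase to $S$. Each is defined by a first order formula computable from $k$, and so is semialgebraic and Jordan measurable. Tarski's theorem decides which dyadic cubes it contains and which it meets. Thus $\vol S_k$ is computable, uniformly in $k$.

Suppose that $\vol S$ is computable. Given $N$, compute a rational cube $Q\subset U(N)$ of positive volume, and search for $k$ with $\vol S-\vol S_k<\vol Q$. If the program halts on $N$, then $Q\subseteq S$, so $Q$ meets $S_k$. Otherwise $Q\cap S=\emptyset$. Testing whether $Q$ meets $S_k$ would again decide the halting set.
\qed\end{proof}

\begin{remark}
For $n=n_0+1$, the vector $b$ has a single zero entry. For large $n$, the two outcomes in (i) are a fully positive limit and a limit with only $n_0$ nonzero entries. Part (ii) does not concern the asymptotic rate. It shows that any constants $C>0$ and $\varrho\in(0,1)$ with $\|x^k-x^*\|\le C\varrho^k$ for all $k$, even if they always exist, cannot be computed from the data. It also shows that no positive tolerance on the residual guarantees that an iterate is close to $x^*$.
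\end{remark}

The starting points above were chosen by us. Two specific choices appear in \cite{BHLZ}. One is $x^0=\one$, which is used in the experiments on sparse solutions. The other, from \cite[Remark 3.1]{BHLZ}, is the unique positive solution of
\begin{equation}\label{pert}
\mathcal Ax^{m-1}=b+10^{-3}\sum_{i:\,b_i=0}e_i .
\end{equation}

\begin{theorem}\label{start}
Fix $m\ge3$, $n\ge n_0+2$ and rational $\delta_1,\delta_2\in(0,1)$. Given a rational nonsingular $\mathcal M$-tensor $\mathcal A\in\mathbb T_{m,n}$ and a rational $b\ge0$ for which \eqref{mle} has exactly two nonnegative solutions, it is undecidable whether NPA converges to the sparser one, in each of the following settings:
\begin{description}
\item[\rm(i)] the point $\one$ is feasible and $x^0=\one$;
\item[\rm(ii)] $x^0$ is the positive solution of \eqref{pert}, and ties are broken by the smallest index.
\end{description}
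\end{theorem}
\begin{proof}
(i) Take $F$ from Theorem~\ref{main}, let $D=\operatorname{diag}(x(N))$, and consider $u\mapsto F(Du)$. Its tensor is a nonsingular $\mathcal M$-tensor by Theorem~\ref{crit}. Every step of NPA commutes with this scaling. So the iterates from $\one$ are $D^{-1}x^k$, where $x^0=x(N)$, and Theorem~\ref{sim} applies.

(ii) Take $F$ from Theorem~\ref{main} in dimension $n-1$. Put $\bar x=x(N)$ and $J=\{i:b_i=0\}$, and let $\chi$ be the indicator vector of $J$. The matrix $[F'(\bar x)]_{JJ}$ is triangular with positive diagonal. Since $U(N)$ is open, we can compute a rational $\kappa$ with $0<\kappa<\min_iF_i(\bar x)$ and $\bar x+d\in U(N)$, where $d_J=-\kappa([F'(\bar x)]_{JJ})^{-1}\one$ and $d$ vanishes outside $J$. Add a variable $\xi$, placed first, and define
\[
\tilde F(\xi,x)=\frac{10^{-3}}{\kappa}\begin{pmatrix}\kappa\xi^\nu\\ F(x)-(F(\bar x)-\kappa\chi)\,\xi^\nu\end{pmatrix}.
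\]
Its tensor is a $\mathcal Z$-tensor. It is a nonsingular $\mathcal M$-tensor by Theorem~\ref{crit}, applied with a small $\xi>0$. The nonnegative solutions are $(0,\one)$ and $(0,x^\flat)$.

At $(1,\bar x)$ the residual is $10^{-3}$ in the rows with zero right-hand side and $0$ in the others. So this point is the prescribed start. The first pivot is $\xi$, which is set to zero. The Newton step acts on $J$, with direction $d$. By convexity, the next iterate lies in $\{0\}\times U(N)$. From then on the first residual is zero and the others are a fixed positive multiple of $F(x)$. Hence the iteration is that of Theorem~\ref{sim}, and its limit is $(0,x^\flat)$ if and only if the program halts on $N$.
\qed\end{proof}

\section{Conclusion}\label{s5}

We have shown that NPA, in exact arithmetic, performs universal computation on a fixed system with two nonnegative solutions. Its convergence theorem therefore cannot be strengthened by a computable description of the limit or by a computable bound on the number of iterations needed to approach it. The difficulty belongs to the algorithm, since the least and greatest solutions can be computed by other means \cite{Guo22}. Our examples tolerate small changes of the starting point, but their coefficients satisfy exact relations, and we make no claim about random tensors or floating point runs. It remains open whether the limit can be predicted for symmetric or for generic tensors, and what the smallest dimension is in which undecidability occurs.

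\end{document}
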